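# Adversarial Imitation Learning with Arbitrarily Large Reward Classes, and the Price of Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) is often run with few demonstrations and a very large discriminator. Guarantees for general function approximation do not cover this regime, because their expert sample complexity is linear in the log-covering number of a function class. We show that this cost can be moved from demonstrations to reward-free interaction. We work under the value-based assumptions of OPT-AIL (Xu et al., 2024), with a convex and symmetric reward class. Our method, CORE-AIL, first certifies that a subset of the rewards separates policies almost as well as the whole class, and then imitates against that subset.

In every such environment, CORE-AIL reaches imitation gap $\varepsilon$ with $O(N^\star H^3\log|\mathcal A|/\varepsilon^2)+\widetilde O(H^2/\varepsilon^2)$ demonstrations. Here $N^\star$ is the number that the best learner *knowing the transitions* needs for gap $\Theta(\varepsilon)$. Covering numbers enter this bound only through a double logarithm, and the interaction complexity remains polynomial. We also prove that the factor $H^3\log|\mathcal A|/\varepsilon^2$ is optimal up to a constant, unless the learner uses exponentially many interactions.

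## 1 Introduction

Imitation learning builds a policy from expert demonstrations when no reward signal is available. AIL [6, 14] does so by training the policy against a discriminator, which searches a reward class for a reward under which the expert does better. It consumes two resources. Demonstrations are usually scarce, while reward-free interactions are comparatively cheap.

Both resources have been analyzed for tabular [12, 17] and linear [15] MDPs. Xu et al. [18] extended the theory to general function approximation with OPT-AIL. Their algorithm needs about $H^2\log\mathcal N(\mathcal R_h)/\varepsilon^2$ demonstrations, where $\mathcal N(\mathcal R_h)$ is the covering number of the reward class. For a neural discriminator this number is enormous, yet their experiments use between one and ten trajectories.

The dependence is not an artifact of the analysis, since the empirical AIL objective really can overfit (Proposition 1). On the other hand, a reward class may contain many distinctions that no policy can act on, and a learner who knew the transitions could ignore them. In tabular MDPs one can first learn the transitions [17]. Value-based assumptions do not permit this. We therefore ask:

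*In a given environment, how many more demonstrations does a learner need because it does not know the transitions? Must the answer grow with the size of its function classes?*

**Table 1.** Here $N$ is the number of demonstrations, $d$ is the generalized eluder coefficient, and $\mathcal N$ is the largest covering number of a reward or Q-value class. The notation $\widetilde O$ hides logarithms of the other parameters and of $\log\mathcal N$. The last three rows use convex symmetric reward classes.

| Setting | Algorithm | Expert sample complexity | Interaction complexity |
|---|---|---|---|
| General function approximation | OPT-AIL [18] | $\widetilde O(H^2\max_h\log\mathcal N(\mathcal R_h)/\varepsilon^2)$ | $\widetilde O(H^4d\log\mathcal N/\varepsilon^2)$ |
| Bellman eluder dimension $k$ | CORE-AIL | $\widetilde O(H^2k/\varepsilon^2)$ | $\widetilde O(Hd(H^2\log\mathcal N+N)/\varepsilon^2)$ |
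| General function approximation | CORE-AIL | $O(N^\star H^3\log\lvert\mathcal A\rvert/\varepsilon^2)+\widetilde O(H^2/\varepsilon^2)$ | as above |
| General function approximation | Lower bound | $\Omega(N^\star H^3\log\lvert\mathcal A\rvert/\varepsilon^2)$ | any budget up to $\lvert\mathcal A\rvert^{\Omega(H)}$ |

**Contribution.** This paper answers both questions.

First, we introduce CORE-AIL. Its expert sample complexity depends on a *core number*, which measures the reward class only through the differences that policies can produce (Theorem 1). The logarithm of the core number is controlled by the Bellman eluder dimension. In every environment it is also $O(1+N^\star H\log|\mathcal A|)$. So whenever few demonstrations suffice with known transitions, few suffice with unknown transitions, however large the function classes are (Corollary 1).

Second, we prove a matching lower bound, which holds even for a deterministic optimal expert (Theorem 2). The worst-case price of unknown transitions is therefore a factor $\Theta(H^3\log|\mathcal A|/\varepsilon^2)$ in demonstrations.

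Our results are statistical. CORE-AIL enumerates a cover of the reward class and is not computationally efficient.

## 2 Related Works

**Adversarial Imitation Learning.** Sharp rates with known transitions or a simulator appear in [10, 13]. The tabular rate was transferred to unknown transitions by reward-free exploration in [17]. The closest work to ours is [18], whose framework we adopt. Later papers study regularized objectives [23], pretraining [19], and value-based imitation [9, 16]. To our knowledge, all existing bounds for general classes charge the demonstrations for the complexity of a policy, reward or value class. Discriminators are known empirically to exploit irrelevant features [24]. Transition models fitted on auxiliary data can reduce the number of demonstrations [20]. We assume no model class, expert policy class or auxiliary data.

**General Function Approximation in Reinforcement Learning.** We use the confidence sets of [8] and the generalized eluder coefficient of [22]. The version in [18] allows the reward to change between episodes. We use this feature for a different purpose, namely to make optimistic values accurate enough to discard exponentially many rewards at once.

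**Reducing a Class of Tests.** Yatracos [21] reduces a class of tests to one witness for each pair of candidate distributions. The corresponding duality for convexified packing is due to [1], and Lemma 2(d) adapts these ideas. Distribution-specific covers go back to [2]. Hu, Peale and Reingold [7] cover distinguishers in a metric induced by the predictors, in a one-step problem with a known input distribution. In all these works the metric is known. Ours is a maximum over the policies of an unknown MDP. Our sample-and-discard loop is in the spirit of Clarkson [4].

## 3 Preliminaries

**Markov Decision Process.** We consider an episodic MDP with horizon $H$, initial state $s_1$, finite state spaces $\mathcal S_1,\dots,\mathcal S_H$, and a finite action space with $|\mathcal A|\ge2$. No upper bound depends on the number of states. Policies may be randomized and history-dependent.

For $f=(f_1,\dots,f_H)$ and a trajectory $\tau$, write $f(\tau)=\sum_hf_h(s_h,a_h)$, $V^\pi_f=\mathbb E^\pi[f(\tau)]$ and $V_f^\star=\max_\pi V_f^\pi$. The *oscillation* of $f$ is the seminorm
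$$\|f\|_{\rm osc}=\max_{\pi,\pi'}\big(V_f^\pi-V_f^{\pi'}\big)=V^\star_f+V^\star_{-f}.$$
The Bellman operator is $(\mathcal T_h^rQ_{h+1})(s,a)=r_h(s,a)+\mathbb E[\max_{a'}Q_{h+1}(s',a')\mid s,a]$, with $Q_{H+1}=0$. Greedy policies break ties toward the first action in a fixed order.

**Imitation Learning.** The learner receives $N$ independent trajectories of an arbitrary expert $\pi^E$ and may run reward-free episodes. Let $\widehat V^E_f$ be the average of $f(\tau)$ over the demonstrations. For a reward class $\mathcal R$, we measure performance by the AIL objective
$$\operatorname{Gap}(\pi)=\max_{r\in\mathcal R}\big(V_r^{\pi^E}-V_r^\pi\big).$$
This bounds the imitation gap under any true reward in $\mathcal R$.

For a fixed MDP and reward class, $N^\star(\varepsilon)$ is the least $N$ for which some learner that knows the transitions achieves $\operatorname{Gap}\le\varepsilon$ with probability at least $0.9$, for every Markov expert.

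**General Function Approximation.** The learner has compact classes $\mathcal R=\prod_h\mathcal R_h$ and $\mathcal Q=\prod_h\mathcal Q_h$, with values in $[0,1]$ and $[0,H]$ respectively. We write $\mathcal N_\rho(\cdot)$ for the sup-norm covering number with centers in the class.

**Assumption 1 (Convex and symmetric rewards).** Each $\mathcal R_h$ is convex, and $r_h\in\mathcal R_h$ implies $1-r_h\in\mathcal R_h$.

**Assumption 2 (Realizability and Bellman completeness).** For every $r\in\mathcal R$, the optimal Q-function $Q^{\star,r}$ lies in $\mathcal Q$, and $\mathcal T_h^r\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for all $h$.

Assumption 2 is taken from [18]. That paper uses a no-regret reward learner in place of Assumption 1. Convexity supplies such a learner, while symmetry is an additional requirement. Both hold for linear, kernel and Lipschitz balls centered at $1/2$, and for symmetric convex hulls of network classes.

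For a nonempty finite $F\subseteq\mathcal R$, define
$$\operatorname{hull}(F)=\prod_{h=1}^H\operatorname{conv}\{f_h:f\in F\}\subseteq\mathcal R,\qquad \operatorname{dist}(r,F)=\min_{g\in\operatorname{hull}(F)}\|r-g\|_{\rm osc}.$$

**Definition 1 (Core number).** The core number $\mathcal C_\alpha$ is the least integer with the following property. Every nonempty finite $W\subseteq\mathcal R$ has a subset $F$ of size at most $\mathcal C_\alpha$ such that $\operatorname{dist}(r,F)\le\alpha$ for all $r\in W$.

The core number depends on the transitions and is unknown to the learner.

## 4 Core-based Adversarial Imitation Learning

Section 4.1 presents CORE-AIL and its guarantee. Section 4.2 compares it with learners that know the transitions and shows that the comparison is tight.

### 4.1 Theoretical Analysis of CORE-AIL

The algorithm has one phase for each term in the following decomposition.

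**Lemma 1.** For every nonempty finite $F\subseteq\mathcal R$ and every policy $\pi$,
$$\operatorname{Gap}(\pi)\le\underbrace{\max_{r\in\mathcal R}\operatorname{dist}(r,F)}_{\text{pruning error}}+\underbrace{\max_{g\in\operatorname{hull}(F)}\big(V_g^{\pi^E}-V_g^\pi\big)}_{\text{imitation error}}.$$

**Optimistic Planning.** For a dataset $\mathcal D$ of the learner's own episodes, let
$$\mathcal E_h^r(Q_h,Q_{h+1})=\sum_{\tau\in\mathcal D}\Big(Q_h(s_h,a_h)-r_h(s_h,a_h)-\max_aQ_{h+1}(s_{h+1},a)\Big)^2,$$
$$\operatorname{BE}^r(Q)=\sum_h\Big[\mathcal E_h^r(Q_h,Q_{h+1})-\min_{Q'_h\in\mathcal Q_h}\mathcal E_h^r(Q'_h,Q_{h+1})\Big].$$
Let $U(r)$ be the maximum of $\max_aQ_1(s_1,a)$ over all $Q\in\mathcal Q$ with $\operatorname{BE}^r(Q)\le\beta$. This set is nonempty, because backward regression achieves $\operatorname{BE}^r=0$. Let $Q[r]$ be a maximizer and $\pi[r]$ its greedy policy.

For $r,g\in\mathcal R$, both rewards $(1\pm(r-g))/2$ lie in $\mathcal R$. Define
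$$\omega(r,g)=2U\Big(\frac{1+r-g}2\Big)+2U\Big(\frac{1-r+g}2\Big)-2H.$$
Replacing $U$ by $V^\star$ in this formula gives exactly $\|r-g\|_{\rm osc}$. So $\omega$ is an upper bound on the oscillation whenever $U$ is optimistic.

**Algorithm 1: CORE-AIL**

1. Let $W$ be the product of minimal $\rho$-covers of $\mathcal R_1,\dots,\mathcal R_H$. Set $F=\mathcal D=\emptyset$.
2. **While** $W\neq\emptyset$, perform Lines 3–6.
3. Add to $F$ a total of $q$ independent uniform draws from $W$.
4. Set $W'=\{r\in W:\omega(r,g)>7\alpha\text{ for all }g\in\operatorname{hull}(F)\}$.
5. If $|W'|>|W|/2$, draw $r$ uniformly from $W'$ and run a *pruning block*. For $t=1,\dots,T$: obtain $g^t$ from Hedge, roll out $\tau^t_\pm$ with $\pi^t_\pm=\pi[(1\pm(r-g^t))/2]$, and give Hedge the gain $g\mapsto g(\tau^t_+)-g(\tau^t_-)$.
6. Set $W=W'$.
7. Run an *imitation block*. For $t=1,\dots,T$: obtain $g^t$ from Hedge, roll out $\tau^t$ with $\pi^t=\pi[g^t]$, and give Hedge the gain $g\mapsto\widehat V^E_g-g(\tau^t)$.
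8. If $\widehat V_g^E-\frac1T\sum_tg(\tau^t)\le4\alpha$ for all $g\in\operatorname{hull}(F)$, **return** the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^T$. Otherwise go to Line 7.

Hedge restarts in each block. It keeps separate exponential weights on $\{f_h:f\in F\}$ for each $h$ and outputs the weighted averages. Episodes join $\mathcal D$ only when their block ends. The algorithm aborts if it has not returned after $B$ blocks.

**Reward Pruning (Lines 2–6).** There are too many rewards to test one at a time, but optimism bounds the oscillations for all of them at once. Line 4 discards every reward that these bounds certify as redundant. If half of $W$ is discarded, the iteration makes progress without interaction.

Otherwise the bounds must be loose. Indeed, after $q\gg\mathcal C_\alpha$ draws, almost every member of $W$ is truly redundant. A random uncertified reward is therefore a false alarm with high probability. The learner does not know which element of the hull approximates this reward, but Hedge competes with that element. In doing so it produces a block on which $U$ overestimates.

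**Imitation (Lines 7–8).** This phase follows OPT-AIL, with the discriminator restricted to $\operatorname{hull}(F)$. Since $F$ is independent of the demonstrations, they only pay for $\log|F|$. A block that fails the stopping test is again a block on which $U$ overestimates.

**Theoretical Guarantee of CORE-AIL.** The structural assumption of [18] limits the number of overestimating blocks. Write
$$\operatorname{Err}(Q,r;\pi)=\sum_h\mathbb E^\pi\big[(Q_h-\mathcal T_h^rQ_{h+1})^2\big].$$

**Assumption 3 (Generalized eluder coefficient [18, 22]).** For $\xi>0$ there is $d=d_{\rm GEC}(\xi)$ with the following property. For all $K$, all $\mu>0$, and all $(r^k,Q^k)_{k\le K}$ in $\mathcal R\times\mathcal Q$ with greedy policies $\pi^k$,
$$\sum_{k=1}^K\Big(\max_aQ^k_1(s_1,a)-V_{r^k}^{\pi^k}\Big)\le\frac\mu2\sum_{k=1}^K\sum_{i<k}\operatorname{Err}(Q^k,r^k;\pi^i)+\frac d{2\mu}+\sqrt{dHK}+\xi HK.$$

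Given $N$ and $\varepsilon,\delta\in(0,1]$, we set the parameters as follows. None of them involves the core number.
$$\alpha=\frac\varepsilon{14},\qquad d=\max\Big\{1,d_{\rm GEC}\Big(\frac\alpha{4H}\Big)\Big\},\qquad\rho=\frac{\alpha^2}{2304\,dH^2},$$
$$\mathcal N=\max_h\max\{\mathcal N_\rho(\mathcal R_h),\mathcal N_\rho(\mathcal Q_h)\},\qquad \iota=\log\frac{4H\mathcal N^3}\delta,$$
$$B=\Big\lceil\frac{16dH}{\alpha^2}\Big\rceil,\qquad T=\lceil4H^2\iota\rceil+16N,\qquad\beta=H^3\iota+36BTH^2\rho,$$
$$J=B+\lceil H\log_2\mathcal N\rceil+1,\qquad L=\frac{2N\alpha^2}{H^2},\qquad q=\Big\lfloor\frac{\delta e^L}{8BHJ}\Big\rfloor.$$

**Theorem 1.** Suppose that Assumptions 1–3 hold and
$$N\ge\frac{98H^2}{\varepsilon^2}\log\frac{72\,BHJ^2\,\mathcal C_{\varepsilon/14}}{\delta^2}.$$
Then, for every expert, CORE-AIL returns $\bar\pi$ with $\operatorname{Gap}(\bar\pi)\le\varepsilon$ with probability at least $1-\delta$. The number of interactions is at most
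$$2BT=O\Big(\frac{Hd\,\big(H^2\log(2H\mathcal N/\delta)+N\big)}{\varepsilon^2}\Big).$$

The proof is in Appendix A.2. When $N\le H^3\log\mathcal N$, which is the regime of large classes, the interaction bound is no larger in order than that of OPT-AIL. The next lemma bounds the core number.

**Lemma 2.** Under Assumptions 1 and 2, the following hold.

(a) $\mathcal C_\alpha\le H\max_h\mathcal N_{\alpha/(4H)}(\mathcal R_h)$.

(b) If each matrix $(\mathbb E^\pi[r_h])_{\pi,\,r_h\in\mathcal R_h}$ has rank at most $k$, then $\mathcal C_\alpha\le H(1+4H/\alpha)^k$.

(c) Let $\xi=\alpha/(2H)$. Consider sequences of greedy policies in which each $\pi^j$ has a residual $\Delta=Q_h-\mathcal T^r_hQ_{h+1}$, with $(r,Q)\in\mathcal R\times\mathcal Q$, such that
$$\sum_{i<j}(\mathbb E^{\pi^i}\Delta)^2\le\xi^2<(\mathbb E^{\pi^j}\Delta)^2 .$$
If for every $h$ these sequences have length at most $k$, where $k\geq1$, then $\mathcal C_\alpha\le H\lceil\sqrt k/\xi\rceil^k$.

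(d) $\mathcal C_\alpha\le2|\mathcal A|^{2HN^\star(\alpha/8)}$.

Part (a) recovers the expert sample complexity of OPT-AIL up to logarithmic terms. Part (b) covers rank-$k$ MDPs with unknown features and any class of state-dependent rewards. In part (c), $k$ can be taken to be the Q-type Bellman eluder dimension of [8], with the reward ranging over $\mathcal R$. In these two cases $\widetilde O(H^2k/\varepsilon^2)$ demonstrations suffice.

### 4.2 The Price of Unknown Transitions

Substituting Lemma 2(d) into Theorem 1 gives a comparison that holds in each environment separately.

**Corollary 1.** Under Assumptions 1–3, the conclusion of Theorem 1 holds whenever
$$N\ge C\,\frac{H^3\log|\mathcal A|}{\varepsilon^2}\,N^\star\Big(\frac\varepsilon{112}\Big)+C\,\frac{H^2}{\varepsilon^2}\log\frac{2Hd\log(3\mathcal N)}{\varepsilon\delta},$$
where $C$ is an absolute constant.

The factor multiplying $N^\star$ cannot be improved.

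**Theorem 2.** Let $H\ge16$, $|\mathcal A|\ge2$, $n\ge1$ and $\varepsilon\in(0,1]$. There is a finite family of MDPs, with common classes $\mathcal R$ and $\mathcal Q$, that has the following properties.

(i) Every member satisfies Assumptions 1–3. For $\xi,\rho\in(0,1]$, the coefficient $d_{\rm GEC}(\xi)$ and the log-covering numbers at scale $\rho$ are polynomial in $n,H,\log|\mathcal A|,1/\varepsilon,1/\xi$ and $\log(1/\rho)$.

(ii) Every member has $N^\star(\varepsilon')\le\lceil400\,n\,\varepsilon^2/\varepsilon'^2\rceil$ for all $\varepsilon'>0$.

(iii) Every member has a true reward in $\mathcal R$ and a deterministic Markov expert that is optimal for it. Consider any learner that knows the family and uses $N$ demonstrations and $K$ interactions, where
$$N\le\frac{nH^3\log_2|\mathcal A|}{20480\,\varepsilon^2},\qquad K+1\le\frac{|\mathcal A|^{H/8}}{40}.$$
On some member, its imitation gap under the true reward exceeds $\varepsilon$ with probability greater than $0.1$.

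In the construction, the expert takes a route that the learner cannot explore, although an accessible route is equally good. A learner that knows the transitions can read the intended outcome from the expert's actions. Any other learner must infer it from noisy outcomes.

Finally, the usual empirical objective has no guarantee like Theorem 1. Let $\widehat{\operatorname{Gap}}(\pi)=\max_{r\in\mathcal R}(\widehat V^E_r-V^\pi_r)$.

**Proposition 1.** For all $H\ge2$ and $N\ge1$, there is an instance satisfying Assumptions 1–3 with the following properties. Theorem 1 requires only $O(H^2\varepsilon^{-2}\log(NH/(\varepsilon\delta)))$ demonstrations. Yet for every sample of $N$ demonstrations and every policy $\pi$,
$$\operatorname{Gap}(\pi)=\frac{H-1}4-\Big(\widehat{\operatorname{Gap}}(\pi)-\min_{\pi'}\widehat{\operatorname{Gap}}(\pi')\Big).$$

Thus solving the empirical AIL game accurately yields a gap of order $H$, regardless of the number of interactions.

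## 5 Conclusions

Under value-based assumptions, interaction can pay for the size of the reward class. The number of demonstrations is then governed by the differences that policies can produce. Up to an additive $\widetilde O(H^2/\varepsilon^2)$ and a constant factor in accuracy, it is within a factor $O(H^3\log|\mathcal A|/\varepsilon^2)$ of the optimum for known transitions. This factor is tight.

The comparison concerns convex symmetric classes and the worst-case gap over the class. We make no claim about a benchmark that need only succeed for each fixed reward separately. Two questions remain open. One is whether pruning can be made oracle-efficient. The other is how far the price falls when exploration can cover every policy, a condition that our lower bound violates.

## A Omitted Proof

### A.1 Proof of Lemma 1

Given $r\in\mathcal R$, let $g\in\operatorname{hull}(F)$ attain $\operatorname{dist}(r,F)$. Then
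$$V_r^{\pi^E}-V_r^\pi=\big(V_{r-g}^{\pi^E}-V_{r-g}^\pi\big)+\big(V_g^{\pi^E}-V_g^\pi\big),$$
and the first bracket is at most $\|r-g\|_{\rm osc}$. ∎

### A.2 Proof of Theorem 1

Every episode runs $\pi[r]$ for some $r\in\mathcal R$. The *overestimation* of a block is the average of $U(r)-V_r^{\pi[r]}$ over its episodes. We need two lemmas, which are proved in Appendices A.3 and A.4.

**Lemma 3.** With probability at least $1-\delta/4$, both of the following hold.

(i) Throughout the run, $U(r)\ge V_r^\star$ for all $r\in\mathcal R$.

(ii) If $B$ blocks are run, at least one has overestimation at most $\alpha$.

**Lemma 4.** If $r^0,\dots,r^q$ are i.i.d. on a finite subset of $\mathcal R$, then
$$\Pr\big[\operatorname{dist}(r^0,\{r^1,\dots,r^q\})>\alpha\big]\le\frac{\mathcal C_\alpha}{q+1}.$$

**Step 1: Sizes.** Initially $|W|\le\mathcal N^H$. Each iteration of the while loop either runs a block or removes at least half of $W$. Hence there are at most $J$ iterations, and
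$$|F|\le qJ\le\frac{\delta e^L}{8BH}.\tag{1}$$
The condition on $N$ says that $e^L\ge72BHJ^2\mathcal C_\alpha/\delta^2$. Therefore $q\ge\lfloor9J\mathcal C_\alpha/\delta\rfloor\ge8J\mathcal C_\alpha/\delta$.

For gains in $[-1,1]$, Hedge has regret at most $\sqrt{2T\log|F|}$ [3, Theorem 2.2]. We sum over $h$ and use $\log|F|\le L$ and $T\ge16N$. In each block, the average regret against $\operatorname{hull}(F)$ is then at most $H\sqrt{2L/T}\le\alpha$.

**Step 2: Good events.** Besides the event of Lemma 3, we use three events. Each fails with probability at most $\delta/4$.

*(E1) Every reward drawn in Line 5 satisfies $\operatorname{dist}(r,F)\le\alpha$.* In one iteration, let $p$ be the fraction of $W$ at distance greater than $\alpha$ from $F$ after Line 3. Given the past, Lemma 4 yields $\mathbb Ep\le\mathcal C_\alpha/q$. Line 5 draws only from a set containing more than half of $W$, so it draws such a reward with probability at most $2p$. The total failure probability is at most $2J\mathcal C_\alpha/q\le\delta/4$.

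*(E2) For the final $F$, we have $|\widehat V_g^E-V_g^{\pi^E}|\le\alpha$ on $\operatorname{hull}(F)$.* The set $F$ is independent of the demonstrations. By Hoeffding's inequality, the empirical mean of one component $f_h$ errs by more than $\alpha/H$ with probability at most $2e^{-L}$. Take a union bound over $f\in F$ and $h$, and use (1). The bound extends to the hull by linearity.

*(E3) The following inequalities hold in every block.* In a pruning block, let $g^\circ$ attain $\operatorname{dist}(r,F)$ and put $u^t=g^\circ-g^t$. We require
$$\frac1T\sum_t\Big(V_{u^t}^{\pi^t_+}-V_{u^t}^{\pi_-^t}\Big)\le\frac1T\sum_t\big(u^t(\tau_+^t)-u^t(\tau_-^t)\big)+\alpha.\tag{2}$$
In an imitation block, we require
$$\frac1T\sum_tV_{g^t}^{\pi^t}\le\frac1T\sum_tg^t(\tau^t)+\alpha,\tag{3}$$
$$\frac1T\sum_tg(\tau^t)\le\frac1T\sum_tV_g^{\pi^t}+\alpha\quad\text{for all }g\in\operatorname{hull}(F).\tag{4}$$
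Inequality (4) follows from $H|F|$ componentwise inequalities with tolerance $\alpha/H$. In every case, the ratio of the tolerance to the range of a summand is at least $\alpha/(4H)$. The Azuma–Hoeffding inequality bounds each failure probability by $\exp(-T\alpha^2/(8H^2))\le e^{-L}$. There are at most $2BHqJ$ inequalities, so (1) gives the claim.

We now assume that all four events hold.

**Step 3: Every pruning block has overestimation greater than $\alpha$.** By the regret bound, the empirical average on the right of (2) is at most $\alpha$. By (E1), $\|r-g^\circ\|_{\rm osc}\le\alpha$. Hence
$$\frac1T\sum_t\Big(V_{r-g^t}^{\pi_+^t}-V_{r-g^t}^{\pi_-^t}\Big)\le3\alpha.$$
Write $r^t_\pm=(1\pm(r-g^t))/2$. The $t$-th summand equals $2V_{r_+^t}^{\pi_+^t}+2V_{r_-^t}^{\pi_-^t}-2H$.

Since $r\in W'$ and $U$ is fixed during the block, we also have $2U(r_+^t)+2U(r_-^t)-2H>7\alpha$ for every $t$. Subtracting and dividing by four gives
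$$\frac1{2T}\sum_t\sum_\pm\Big(U(r_\pm^t)-V_{r_\pm^t}^{\pi_\pm^t}\Big)>\alpha.$$

**Step 4: So does every imitation block that fails Line 8.** The failed test and the regret bound give $\frac1T\sum_t(\widehat V^E_{g^t}-g^t(\tau^t))>3\alpha$. By (E2) and optimism,
$$\widehat V^E_{g^t}\le V^{\pi^E}_{g^t}+\alpha\le U(g^t)+\alpha.$$
Together with (3), this gives $\frac1T\sum_t(U(g^t)-V_{g^t}^{\pi^t})>\alpha$.

**Step 5: The output.** By Steps 3 and 4 and Lemma 3(ii), the algorithm returns within $B$ blocks. It therefore uses at most $2BT$ episodes. The stopping test, (E2) and (4) bound the imitation error by $6\alpha$.

Each member of the initial cover was discarded in Line 4. By optimism, it was then within distance $7\alpha$ of $F$, and $F$ only grows. Every $r\in\mathcal R$ is within oscillation $2H\rho\le\alpha$ of a member of the cover. So the pruning error is at most $8\alpha$. Lemma 1 gives $\operatorname{Gap}(\bar\pi)\le14\alpha=\varepsilon$. ∎

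### A.3 Proof of Lemma 3

We begin with the standard concentration argument of [8, 18]. Fix $h$ and $(Q_h,Q_{h+1},r_h)$. For one episode, put
$$\Delta=(Q_h-\mathcal T_h^rQ_{h+1})(s_h,a_h),\qquad \eta=(\mathcal T_h^rQ_{h+1}-r_h)(s_h,a_h)-\max_aQ_{h+1}(s_{h+1},a).$$
The episode contributes $X=\Delta^2+2\Delta\eta$ to $\mathcal E^r_h(Q_h,Q_{h+1})-\mathcal E^r_h(\mathcal T^r_hQ_{h+1},Q_{h+1})$.

Completeness gives $|\Delta|\le H$. Given the history up to $(s_h,a_h)$, the variable $\eta$ is centered and lies in an interval of length $H$. Hoeffding's lemma yields
$$\mathbb E\big[e^{-X/H^2}\mid s_h,a_h\big]\le e^{-\Delta^2/(2H^2)}\le1-\frac{\Delta^2}{4H^2}.$$
Let $\pi^i$ be the policy of episode $i$. It follows that
$$\exp\Big(H^{-2}\sum_{i\le n}\big(\tfrac14\mathbb E^{\pi^i}\Delta^2-X_i\big)\Big)$$
is a supermartingale.

Apply Ville's inequality, with a union bound over at most $H\mathcal N^3$ triples from the covers. Moving each function by $\rho$ changes $\Delta$ by at most $3\rho$ and $\eta$ by at most $2\rho$. It therefore changes each summand by at most $18H\rho$. With probability at least $1-\delta/4$, for all $h$, all triples and all $n\le2BT$,
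$$\sum_{i\le n}X_i\ge\frac14\sum_{i\le n}\mathbb E^{\pi^i}\Delta^2-H^2\iota-36BTH\rho=\frac14\sum_{i\le n}\mathbb E^{\pi^i}\Delta^2-\frac\beta H.\tag{5}$$

Apply (5) to $(Q_h',Q_{h+1}^{\star,r},r_h)$ for arbitrary $Q'_h$, and sum over $h$. This gives $\operatorname{BE}^r(Q^{\star,r})\le\beta$, which proves (i).

For any $Q$, completeness and (5) give $\operatorname{BE}^r(Q)\ge\frac14\sum_{i\in\mathcal D}\operatorname{Err}(Q,r;\pi^i)-\beta$. In particular,
$$\sum_{i\in\mathcal D}\operatorname{Err}(Q[r],r;\pi^i)\le8\beta.\tag{6}$$

For (ii), fix a run with $B$ blocks whose overestimations are $e_1,\dots,e_B$. Select one episode from each block, independently and uniformly. Apply Assumption 3 to the selected pairs $(r,Q[r])$, and average over the selection.

Every block has at least $T$ episodes. By (6), the expected inner sum over earlier blocks is therefore at most $8\beta/T$. Hence
$$\sum_ke_k\le\frac{4\mu B\beta}T+\frac d{2\mu}+\sqrt{dHB}+\frac{\alpha B}4.$$
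Optimizing over $\mu$ gives
$$\frac1B\sum_ke_k\le\sqrt{\frac{8d\beta}{BT}}+\sqrt{\frac{dH}B}+\frac\alpha4.$$
Our parameters satisfy $dH/B\le\alpha^2/16$ and
$$\frac{8d\beta}{BT}=\frac{8dH^3\iota}{BT}+288dH^2\rho\le\frac{\alpha^2}8+\frac{\alpha^2}8.$$
So the average overestimation is at most $\alpha$. ∎

### A.4 Proof of Lemma 4

Call an index $i$ exceptional if $r^i$ has distance greater than $\alpha$ from the other $q$ draws. By Definition 1, there is a set $I$ of at most $\mathcal C_\alpha$ indices such that every draw is within distance $\alpha$ of $\{r^j:j\in I\}$. No index outside $I$ is exceptional. By exchangeability, index $0$ is exceptional with probability at most $\mathcal C_\alpha/(q+1)$. ∎

### A.5 Proof of Lemma 2

Put $\|u\|_h=\max_{\pi,\pi'}(\mathbb E^\pi-\mathbb E^{\pi'})[u(s_h,a_h)]$, so that $\|f\|_{\rm osc}\le\sum_h\|f_h\|_h$. Suppose that each $\mathcal R_h$ can be partitioned into at most $p$ cells of $\|\cdot\|_h$-diameter at most $\alpha/H$. Given $W$, keep for each step $h$ and each cell one reward whose $h$-th component lies in that cell, if there is one. Since the hull is a product over $h$, this shows $\mathcal C_\alpha\le Hp$. For parts (a)–(c) it suffices to construct such partitions.

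**(a)** Sup-norm balls of radius $\alpha/(4H)$ have $\|\cdot\|_h$-diameter at most $\alpha/H$.

**(b)** Modulo the null space of $\|\cdot\|_h$, the class $\mathcal R_h$ lies in the unit ball of a normed space of dimension at most $k$. This ball is covered by $(1+4H/\alpha)^k$ balls of radius $\alpha/(2H)$.

**(c)** Take a sequence $\pi^1,\dots,\pi^{k'}$ of the stated kind that cannot be extended, so $k'\le k$. Divide $[0,1]^{k'}$ into at most $\lceil\sqrt k/\xi\rceil^k$ cubes of side at most $\xi/\sqrt k$. Group the rewards $r_h$ by the cube containing $(\mathbb E^{\pi^i}r_h)_{i\le k'}$.

Let $r_h,r_h'$ share a group, and extend them to $r,r'\in\mathcal R$. Their difference
$$\Delta=r_h'-r_h=Q_h^{\star,r'}-\mathcal T_h^rQ_{h+1}^{\star,r'}$$
is a residual with $\sum_i(\mathbb E^{\pi^i}\Delta)^2\le\xi^2$. Since the sequence cannot be extended, $|\mathbb E^\pi\Delta|\le\xi$ for all greedy $\pi$.

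The rewards equal to $(1\pm\Delta)/2$ at step $h$ and $1/2$ elsewhere lie in $\mathcal R$. By realizability, greedy policies therefore attain the maximum and minimum of $\mathbb E^\pi\Delta$ over all policies. Hence $\|\Delta\|_h\le2\xi=\alpha/H$.

**(d)** Define the pseudometric $D(\pi,\pi')=\max_{r\in\mathcal R}|V_r^\pi-V_r^{\pi'}|$. Symmetry gives $\operatorname{Gap}(\pi)=D(\pi^E,\pi)$. Let $\pi_1,\dots,\pi_m$ be a maximal set of Markov policies with pairwise distances greater than $\alpha/4$. Every policy has the same occupancy measure as some Markov policy, so it is within $\alpha/4$ of some $\pi_i$.

We first show that $\mathcal C_\alpha\le m^2$. Given $W$, let $f^{ij}\in W$ maximize $V_f^{\pi_i}-V_f^{\pi_j}$, and let $F=\{f^{ij}\}_{i,j}$. Take $r\in W$ and policies $\pi,\pi'$ within $\alpha/4$ of $\pi_i,\pi_j$ respectively. Then
$$V_r^\pi-V_r^{\pi'}\le V_r^{\pi_i}-V_r^{\pi_j}+\frac\alpha2\le V_{f^{ij}}^{\pi_i}-V_{f^{ij}}^{\pi_j}+\frac\alpha2\le V_{f^{ij}}^\pi-V_{f^{ij}}^{\pi'}+\alpha.$$
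Thus
$$\max_{\pi,\pi'}\min_{g\in\operatorname{hull}(F)}\big(V^\pi_{r-g}-V^{\pi'}_{r-g}\big)\le\alpha.$$
Occupancy measures form a compact convex set, and the payoff is affine in each player's choice. The minimax theorem gives $\operatorname{dist}(r,F)\le\alpha$.

It remains to bound $m$. Take a learner attaining $n=N^\star(\alpha/8)$. Let $E_i$ be the event that its output is within $\alpha/8$ of $\pi_i$. These events are disjoint, and $E_i$ has probability at least $0.9$ when the expert is $\pi_i$.

The probability of a trajectory under any policy is at most $|\mathcal A|^H$ times its probability under the uniform policy. So when the demonstrations come from the uniform policy, each $E_i$ has probability at least $0.9|\mathcal A|^{-Hn}$. Hence $m\le|\mathcal A|^{Hn}/0.9$, and $m^2\le2|\mathcal A|^{2Hn}$. ∎

### A.6 Proof of Theorem 2

The proof combines a combination lock, polynomial hashing and Assouad's method [5].

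**Construction.** Set
$$b=\lfloor\log_2|\mathcal A|\rfloor,\quad\ell=\lfloor H/2\rfloor-1,\quad m=b\ell,\quad H'=\lceil H/2\rceil,\quad\gamma=\frac{4\varepsilon}{H'},\quad N_0=\Big\lfloor\frac{nm}{40\gamma^2}\Big\rfloor.$$
Then $\gamma\le1/2$ and $m\ge\frac H8\log_2|\mathcal A|$. The conditions in (iii) imply $N\le N_0$ and $K+1\le2^m/40$.

Fix a surjection from $\mathcal A$ onto $\{\pm1\}^b$. Let $\mathbb F$ be the smallest field of characteristic two with at least $(N_0+1)2^m$ elements, and identify its elements with sign strings. A member of the family is indexed by a matrix $\theta\in\{\pm1\}^{n\times m}$ and a polynomial $\kappa$ over $\mathbb F$ of degree at most $N_0$. The *password* of $u\in\mathbb F$ consists of the first $m$ signs of $\kappa(u)$. An episode proceeds as follows.

- At step 1, the first action selects the *open door* and every other action selects the *locked door*. A context $i\in[n]$ and a label $u\in\mathbb F$ are then drawn uniformly.
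- The actions at steps $2,\dots,\ell+1$ type a word $w\in\{\pm1\}^m$. The state records the door, $i$, $u$ and the signs typed so far.
- A vector $\vartheta$ is then determined. Behind the open door, $\vartheta=w$. Behind the locked door, $\vartheta$ is the row $\theta_i$ if $w$ is the password of $u$, and $\vartheta=0$ otherwise.
- The process moves to an outcome $(i,j,y)$ and stays there for the last $H'$ steps. Here $j$ is uniform on $[m]$, and $y\in\{\pm1\}$ has mean $\gamma\vartheta_j$.

Let $\mathcal R_h=\{1/2\}$ for $h\le\ell+1$. For later steps, let $\mathcal R_h$ consist of all $[0,1]$-valued functions of the outcome. Let $\mathcal Q_h$ consist of the functions $Q_h^{\star,r}$ of all members, for all $r\in\mathcal R$.

**Proof of (i).** Assumption 1 and realizability are immediate. The members differ only in the transition out of step $\ell+1$. For $h\ne\ell+1$, the backup of an optimal Q-function of any member is thus an optimal Q-function of that member, with the $h$-th reward replaced. For $h=\ell+1$, the function being backed up is common to all members, so its backup is an optimal Q-function of the true member. This proves completeness.

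There are $2^{nm}|\mathbb F|^{N_0+1}$ members. Each $\mathcal R_h$ is a cube of dimension at most $2nm$, and $Q^{\star,r}$ is $H$-Lipschitz in $r$. So the log-covering numbers are polynomial.

For fixed $r$ and $i$, the expected return has the form $c_i+\sum_jc_{ij}\vartheta_j$. The open door offers every vertex of $[-1,1]^m$, so it is optimal for every reward in every member. By the tie-breaking rule, all greedy policies take it.

Behind the open door and up to step $\ell+1$, each function in $\mathcal Q_h$ is, for each $i$, affine in the signs typed through step $h$. At later steps it is a function of the outcome. On the pairs visited by greedy policies, the residuals at each step therefore span at most $2nm$ dimensions. Lemma 5 now gives Assumption 3.

**Proof of (ii).** For any expert, put $v_i=\mathbb E[\vartheta\mid i]$. The outcome $(i,j,y)$ has probability $(1+\gamma yv_{ij})/(2nm)$. A learner that knows the transitions can compute the vector $\vartheta^t$ of each demonstration $t$. Let $\widehat v_{ij}$ be $\frac nN\sum_t\mathbf 1\{i^t=i\}\vartheta_j^t$, clipped to $[-1,1]$. Before clipping, this estimate is unbiased with variance at most $n/N$. Hence $\mathbb E|\widehat v_{ij}-v_{ij}|\le\sqrt{n/N}$.

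The learner takes the open door and types independent signs with means $\widehat v_{ij}$. Its gap is $H'$ times the total variation distance between the outcome distributions:
$$\operatorname{Gap}=\frac{2\varepsilon}{nm}\sum_{i,j}|\widehat v_{ij}-v_{ij}|.$$
The expectation is at most $2\varepsilon\sqrt{n/N}$. Markov's inequality proves (ii).

**Proof of (iii).** Let the true reward at outcome $(i,j,y)$ be $(1+y\theta_{ij})/2$. The expert takes the locked door and types the password, always using the first suitable action. This policy is deterministic, Markov and optimal.

Draw $\theta$ and $\kappa$ independently and uniformly. After the learner finishes, run one evaluation episode with its output policy, and put $Y=\langle\vartheta,\theta_i\rangle/m$. Let $Z\in[-1,1]$ be the mean of $Y$ given the member and the output policy. The imitation gap equals $2\varepsilon(1-Z)$. If the learner succeeded with probability at least $0.9$ on every member, we would have
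$$\mathbb EY=\mathbb EZ\ge0.9\cdot\tfrac12-0.1=0.35.\tag{7}$$

Consider a modified experiment in which the locked door always gives $\vartheta=0$ during the learner's $K+1$ episodes. The demonstrations are unchanged. The two experiments can be coupled so that they agree unless some modified episode types its password behind the locked door.

In the modified experiment, these episodes are independent of $(\theta,\kappa)$ given the demonstrations. The values of $\kappa$ at any $N_0+1$ distinct points are independent and uniform. So the password of a label absent from the demonstrations is conditionally uniform. Each episode therefore types its password with probability at most $N_0/|\mathbb F|+2^{-m}\le2^{1-m}$. The experiments differ with probability at most $(K+1)2^{1-m}\le1/20$, and their values of $\mathbb EY$ differ by at most $0.1$.

In the modified experiment,
$$\mathbb EY=\frac1{nm}\sum_{i,j}\mathbb E[z_{ij}\theta_{ij}].$$
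Here $z_{ij}\in[-1,1]$ is the mean of $\vartheta_j$ in the evaluation episode, given the demonstrations and context $i$. It is a function of the demonstrations alone.

Fix $\kappa$ and all entries of $\theta$ except $\theta_{ij}$. The two possible laws of the demonstrations have Kullback–Leibler divergence
$$\frac{N\gamma}{nm}\log\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}{nm}\le\frac3{40}.$$
The conditional mean of $z_{ij}\theta_{ij}$ is at most their total variation distance. By Pinsker's inequality, this is at most $\sqrt{3/80}<0.2$. So $\mathbb EY<0.3$ in the original experiment, which contradicts (7). ∎

### A.7 Proof of Proposition 1

At step 1, action $a\in\{0,1\}$ leads to an absorbing state $(a,x)$, with $x$ uniform on $[4N]$. Let $\mathcal R_1=\{1/2\}$. For $h\ge2$, let $\mathcal R_h$ consist of the $[0,1]$-valued state functions whose average is $1/2$ on side $0$ and lies in $[1/4,3/4]$ on side $1$. Let $\mathcal Q_h$ consist of all functions with values in $[0,H-h+1]$. The expert plays $a=1$.

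Assumptions 1 and 2 hold by construction. Lemma 5 with $k=16N$ gives Assumption 3, and both $d$ and $\log\mathcal N$ are polynomial in $N,H,1/\varepsilon$. Lemma 2(b) applies with rank $2$, which proves the first claim.

Suppose that $\pi$ plays $a=1$ with probability $p$. Then $\operatorname{Gap}(\pi)=(H-1)(1-p)/4$. To maximize the empirical gap, take a reward whose restriction to side $1$ is the indicator of $N$ states that include all demonstrated ones. Its empirical mean is $1$ and its average on side $1$ is $1/4$, and both values are extreme. Hence
$$\widehat{\operatorname{Gap}}(\pi)=(H-1)\Big(1-\frac{1-p}2-\frac p4\Big)=(H-1)\Big(\frac12+\frac p4\Big).$$
Its excess over the minimum is $(H-1)p/4$, which proves the identity. ∎

### A.8 Technical Lemmas

**Lemma 5.** Suppose that Assumption 2 holds. Suppose also that at each step the residuals $Q_h-\mathcal T_h^rQ_{h+1}$, restricted to the pairs visited by greedy policies, span at most $k$ dimensions. Then for $\xi\le1$, Assumption 3 holds with $d=O(H^3k\xi^{-2}\log(2kH/\xi))$.

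*Proof.* We use the eluder bound for linear classes [11]. Suppose that $x_j,w_j\in\mathbb R^k$, for $j\le D$, satisfy $\|x_i\|\|w_j\|\le\Gamma$ for all $i,j$ and
$$\sum_{i<j}\langle x_i,w_j\rangle^2\le\xi^2<\langle x_j,w_j\rangle^2\quad\text{for all }j.$$
Then $D=O(k\log(2+\Gamma/\xi))$.

Fix $h$ and a sequence of length $K$ as in Assumption 3. Put
$$a_{ij}=\mathbb E^{\pi^i}\big[Q^j_h-\mathcal T_h^{r^j}Q^j_{h+1}\big],\qquad b_j=\sum_{i<j}a_{ij}^2.$$
The matrix $(a_{ij})$ has rank at most $k$ and entries bounded by $H$. Express its rows in a basis of rows of maximal volume, so that all coefficients lie in $[-1,1]$. This gives $a_{ij}=\langle x_i,w_j\rangle$ with $\|x_i\|\le\sqrt k$ and $\|w_j\|\le H\sqrt k$. Let $D$ be the eluder bound for $\Gamma=kH$.

Call $j$ bad if $a_{jj}>\max\{\xi,\mu b_j/2\}$. A bad index has $b_j<2H/\mu$. Assign the bad indices, in increasing order, to $\lfloor2H/(\mu\xi^2)\rfloor+1$ groups. By the pigeonhole principle, each $j$ can join a group whose earlier members satisfy $\sum_ia_{ij}^2\le\xi^2$. Every group then has at most $D$ members. Consequently,
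$$\sum_ja_{jj}\le\frac\mu2\sum_jb_j+\xi K+H\min\Big\{K,\;D+\frac{2HD}{\mu\xi^2}\Big\}\le\frac\mu2\sum_jb_j+\xi K+H\sqrt{DK}+\frac{2H^2D}{\mu\xi^2}.$$

Now sum over $h$. Since $\pi^j$ is greedy for $Q^j$, the left side telescopes to $\sum_j(\max_aQ_1^j(s_1,a)-V_{r^j}^{\pi^j})$. By Jensen's inequality, the sum of $b_j$ over $h$ is at most $\sum_{i<j}\operatorname{Err}(Q^j,r^j;\pi^i)$. Assumption 3 follows with $d=4H^3D/\xi^2$. ∎
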